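# Worst-Case Transient Amplification in Signed Opinion Networks With Stubborn Neutrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far opinions can move from neutrality in the stubborn neutrals model $\dot x=\operatorname{diag}(x)^2Ex$, under the eventual positivity and diagonal Lyapunov conditions of Zhai and Zheng. Consider $N$ agents with $E\mathbf 1=0$ and with the identity as Lyapunov matrix. Let $\kappa\ge2$ bound the ratio of $\|E\|$ to the spectral gap of the symmetric part of $E$. The linear model amplifies the largest opinion by at most $\sqrt N$. We prove that stubborn neutrals amplify it by at most $N^{1/2+\ln\kappa}$. For every sufficiently large $\kappa$, and all $N$ large enough in terms of $\kappa$, we construct a time-invariant network and positive initial opinions with amplification at least $N^{\ln\kappa-\frac52\ln\ln\kappa-15}$. A refinement of the upper bound then shows that the worst-case exponent of $N$ is $\ln\kappa-\Theta(\ln\ln\kappa)$ as $\kappa\to\infty$. In particular, no bound polynomial in $N$ and $\kappa$ exists. For undirected networks with $N\ge3$ and no restriction on $\kappa$, the worst-case amplification lies between $N-1$ and $2N$.

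*Index Terms:* Opinion dynamics, stubborn neutrals, signed graphs, diagonal stability, transient amplification.

## I. Introduction

Many models of opinion formation descend from the averaging rule of DeGroot [1]. Friedkin and Johnsen [2] allowed agents to differ in their susceptibility to persuasion, and Amelkin, Bullo and Singh [3] let susceptibility depend on the current opinion. In their stubborn neutrals scenario, an agent with opinion $x_i\in[-1,1]$ has susceptibility $x_i^2$. The interactions in [3] are cooperative, so opinions never leave their initial range.

Antagonistic interactions remove this guarantee. Altafini and Lini [4] showed that a linear signed network still reaches a unanimous opinion when its matrix has an eventual positivity property. Zhai and Zheng [5] combined this property with state-dependent susceptibility and stated convergence theorems under a diagonal Lyapunov inequality. That inequality does not keep opinions in $[-1,1]^N$. The journal version [6] addresses this point by showing that the stubborn neutrals model is well posed on the whole cube exactly when the system matrix is diagonally dominant. When consensus states are equilibria, however, diagonal dominance excludes every antagonistic edge.

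In this paper, we ask how much of the cube can be recovered under the original hypotheses of [5]. How close to neutral must the initial opinions be for the solution to stay in $[-1,1]^N$? Since the model is homogeneous, the answer is the reciprocal of the largest factor by which $\|x(t)\|_\infty$ can exceed $\|x(0)\|_\infty$. We call this factor the amplification.

Suppose that consensus states are equilibria, that the Lyapunov matrix is the identity, and that the condition number defined in Section II is at most $\kappa$. The linear model then has amplification at most $\sqrt N$, for every $\kappa$. One might expect stubbornness to do no harm, since it only slows agents down. We show instead that the worst-case amplification is

$$N^{\ln\kappa-\Theta(\ln\ln\kappa)}$$

for large fixed $\kappa$ and $N\to\infty$. The lower bound uses a constant network and initial opinions of one sign, which eventually converge to their harmonic mean. For undirected networks, the amplification is at most $2N$ regardless of $\kappa$, and this is sharp up to a factor of about two. To our knowledge, no quantitative bounds of this kind were previously available for the model.

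On the positive orthant, the undirected model is the gradient flow of a convex quadratic in the metric of the logarithmic barrier. Convergence and rates for flows of this type are studied in [7], [8], whereas our concern is the size of individual coordinates. Three ideas below have earlier counterparts. The Lyapunov function for the directed upper bound adapts the device of tracking averages of the largest entries, used by Dietz and Sleator [9] for what is now called the cup game. The lower bound uses coordinates that stay near zero and then become active in sequence, a phenomenon studied for entropic mirror flows in [10]. The undirected bound uses a differential inequality in the spirit of Li and Yau [11].

Section II formulates the problem. Section III proves the bounds, Section IV gives two explicit examples, and Section V concludes. The Appendix shows how to embed an auxiliary system in an eventually positive network.

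## II. Preliminaries

### A. Notations

We write $\mathbf 1$ for the all-ones vector, $\rho(A)$ for the spectral radius, $H(A)=(A+A^\top)/2$, and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is the Euclidean norm or its operator norm. A matrix $A$ is *eventually positive* if $A^k$ is entrywise positive for all large $k$.

For an index set $\mathcal I$, the vector $x_{\mathcal I}$ agrees with $x$ on $\mathcal I$ and vanishes elsewhere. For a positive diagonal matrix $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_N)$, put $\langle x,y\rangle=x^\top\Gamma y$, and let $\|\cdot\|_\Gamma$ be the associated vector or operator norm. Also put $\gamma(\mathcal I)=\sum_{i\in\mathcal I}\gamma_i$ and $\gamma_{\min}=\min_i\gamma_i$.

### B. Problem Statements

Let $B$ be the adjacency matrix of a signed digraph on $N\ge2$ agents, with zero diagonal. Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$ contain the positive forgetting factors. The stubborn neutrals model is

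$$\dot x=\operatorname{diag}(x)^2Ex,\qquad E=B-\Sigma. \tag{1}$$

We consider (1) on $\mathbb R^N$. Each coordinate keeps its sign, and a zero coordinate stays zero. The hypotheses of [5, Theorem 2] are as follows.

**Assumption 1.** For some $d$, the matrix $E+dI$ is eventually positive and $\rho(E+dI)\le d$.

**Assumption 2.** There is a positive diagonal matrix $\Gamma$ with $H(\Gamma E)\preceq0$ and $\operatorname{rank}H(\Gamma E)=\operatorname{rank}E$. We scale it so that $\sum_i\gamma_i=1$.

Assumption 1 merges the two alternatives in [5], which distinguish whether $B$ itself is eventually positive.

The spectral radius of an eventually positive matrix is a simple eigenvalue with a positive eigenvector [12]. Hence either $E$ is nonsingular or its kernel is spanned by a positive vector $v$. In the latter case, measuring $x_i$ in units of $v_i$ replaces $E$ by $\operatorname{diag}(v)E\operatorname{diag}(v)$, which satisfies Assumption 2 with the same $\Gamma$. We may therefore take $E$ to be *normalized*, meaning that it is nonsingular or its kernel is spanned by $\mathbf 1$.

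Let $E$ be normalized and satisfy Assumption 2. Put $\Pi=I$ in the nonsingular case and $\Pi x=x-\langle\mathbf 1,x\rangle\mathbf 1$ otherwise. In the singular case, $\mathbf 1^\top H(\Gamma E)\mathbf 1=0$ forces $H(\Gamma E)\mathbf 1=0$, and so $\mathbf 1^\top\Gamma E=0$. Together with the rank condition, this gives

$$E=\Pi E,\qquad \langle x,Ex\rangle\le-\mu\|\Pi x\|_\Gamma^2\quad\text{for all }x \tag{2}$$

for some $\mu>0$. Taking the largest such $\mu$, we define the *condition number* $\kappa(E)=\|E\|_\Gamma/\mu$.

The *amplification* of the network is

$$\mathcal A(E)=\sup_{x(0)\ne0}\ \sup_{t\ge0}\frac{\|x(t)\|_\infty}{\|x(0)\|_\infty}.$$

If $x(t)$ solves (1), then so does $\lambda x(\lambda^2t)$. Thus $1/\mathcal A(E)$ is the largest $\varepsilon$ for which all solutions starting in $[-\varepsilon,\varepsilon]^N$ remain in $[-1,1]^N$. For the linear model $\dot x=Ex$, the norm $\|x\|_\Gamma$ is nonincreasing, so the corresponding factor is at most $\gamma_{\min}^{-1/2}$.

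Let $\mathcal E(N,\kappa)$ consist of the $N\times N$ matrices with $E\mathbf 1=0$ that satisfy Assumptions 1 and 2 with $\Gamma=I/N$ and $\kappa(E)\le\kappa$. Our aim is to estimate

$$\mathcal A(N,\kappa)=\sup_{E\in\mathcal E(N,\kappa)}\mathcal A(E).$$

The following lemma recovers the convergence asserted in [5] for positive initial opinions. It shows that the growth constructed below is transient.

**Lemma 1.** *Suppose that Assumption 2 holds and $\ker E$ is spanned by $\mathbf 1$. If $x(0)>0$, then $x(t)\to\alpha\mathbf 1$, where $1/\alpha=\sum_i\gamma_i/x_i(0)$.*

*Proof.* The sum $\sum_i\gamma_i/x_i$ has derivative $-\langle\mathbf 1,Ex\rangle=0$. The function $\sum_i\gamma_i(\ln x_i+1/x_i)$ has compact sublevel sets in the open positive orthant, and its derivative is $\langle x,Ex\rangle$. By (2) and LaSalle's principle, the solution approaches the span of $\mathbf 1$. The conserved sum identifies the limit. ∎

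## III. Analysis of Transient Amplification

### A. Upper Bound for Directed Networks

For $x\ne0$ and a nonempty subset $\mathcal I$ of the support of $x$, let

$$M_{\mathcal I}(x)=\frac1{\gamma(\mathcal I)}\sum_{i\in\mathcal I}\gamma_i\ln|x_i|,\qquad V_\beta(x)=\max_{\mathcal I}\big\{M_{\mathcal I}(x)+\beta\ln\gamma(\mathcal I)\big\}.$$

For $\beta\ge0$, we have

$$\ln\|x\|_\infty+\beta\ln\gamma_{\min}\le V_\beta(x)\le\ln\|x\|_\infty. \tag{3}$$

A maximizing set dominates the other agents in the following sense.

**Lemma 2.** *Let $\beta\ge1$, and let $\mathcal I$ attain the maximum in $V_\beta(x)$. Put $w=\gamma(\mathcal I)$ and $g=e^{M_{\mathcal I}(x)}$. Then*

$$\|\Pi x_{\mathcal I}\|_\Gamma^2\ge g^2w(1-w),\qquad \|x_{\mathcal I^c}\|_\Gamma^2\le g^2w\,e^{1-2\beta}\min\Big\{1-w,\frac1{2\beta-1}\Big\}. \tag{4}$$

*Proof.* The arithmetic–geometric mean inequality gives $\|x_{\mathcal I}\|_\Gamma^2\ge wg^2$. Cauchy–Schwarz gives $\langle\mathbf 1,x_{\mathcal I}\rangle^2\le w\|x_{\mathcal I}\|_\Gamma^2$. These imply the first estimate.

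Order the nonzero entries outside $\mathcal I$ by decreasing modulus. Let $\mathcal J_k$ index the first $k$ of them, and write $\gamma(\mathcal J_k)=wu_k$, with $u_0=0$. Comparing $\mathcal I$ with $\mathcal I\cup\mathcal J_k$ yields

$$M_{\mathcal J_k}-M_{\mathcal I}\le-\beta(1+1/u_k)\ln(1+u_k).$$

For $u>0$,

$$(1+1/u)\ln(1+u)=1+\int_0^1\ln(1+ut)\,dt\ge\ln(e+u).$$

The last step is Jensen's inequality for the convex function $z\mapsto\ln(1+ue^z)$, since $\int_0^1\ln t\,dt=-1$.

The $k$th entry is the smallest in $\mathcal J_k$, so its modulus is at most $g(e+u_k)^{-\beta}$. Its weight is $w(u_k-u_{k-1})$. Therefore

$$\|x_{\mathcal I^c}\|_\Gamma^2\le g^2w\int_0^{(1-w)/w}(e+u)^{-2\beta}\,du.$$

Extending the integral to infinity bounds it by $e^{1-2\beta}/(2\beta-1)$. Alternatively, use $(e+u)^{-2\beta}\le e^{2-2\beta}(e+u)^{-2}$ and

$$\int_0^U(e+u)^{-2}\,du=\frac{U}{e(e+U)}\le\frac{U}{e(1+U)}.$$

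With $U=(1-w)/w$, this bounds it by $e^{1-2\beta}(1-w)$. ∎

**Theorem 1.** *Suppose that $E$ is normalized, Assumption 2 holds, and $\kappa(E)\le\kappa$.*

*1) If $\kappa\ge2$, then $\mathcal A(E)\le\gamma_{\min}^{-\beta_0}$, where $\beta_0=\frac12+\ln\kappa$.*

*2) If $\kappa\ge16$, then $\mathcal A(E)\le\sqrt{\ln\kappa}\;\gamma_{\min}^{-\beta_1}$, where $\beta_1=\ln\kappa-\frac12\ln\ln\kappa+1$.*

*In both cases all solutions exist for $t\ge0$. When $\Gamma=I/N$, one has $\gamma_{\min}^{-1}=N$.*

*Proof.* The support of a solution is constant. By (1) and (2),

$$\begin{aligned}\gamma(\mathcal I)\dot M_{\mathcal I}&=\langle x_{\mathcal I},Ex_{\mathcal I}\rangle+\langle\Pi x_{\mathcal I},Ex_{\mathcal I^c}\rangle\\&\le\mu\|\Pi x_{\mathcal I}\|_\Gamma\big(\kappa\|x_{\mathcal I^c}\|_\Gamma-\|\Pi x_{\mathcal I}\|_\Gamma\big).\end{aligned} \tag{5}$$

The right derivative of $V_\beta(x(t))$ is the largest value of $\dot M_{\mathcal I}$ among the maximizing sets.

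1) We have $\beta_0\ge1$ and $\kappa^2e^{1-2\beta_0}=1$. By (4), the right side of (5) is nonpositive for every maximizing set. Thus $V_{\beta_0}$ is nonincreasing, and (3) gives the bound. Boundedness gives global existence.

2) Here $1\le\beta_1\le\beta_0$, $\kappa^2e^{1-2\beta_1}=(\ln\kappa)/e$, and $2\beta_1-1\ge\ln\kappa$. If a maximizing set for $V_{\beta_1}$ has weight $w\le1/2$, then (4) gives

$$\kappa^2\|x_{\mathcal I^c}\|_\Gamma^2\le g^2w/e\le\|\Pi x_{\mathcal I}\|_\Gamma^2,$$

so $\dot M_{\mathcal I}\le0$. If some maximizing set has $w>1/2$, then part 1) gives

$$V_{\beta_1}(x(t))\le V_{\beta_0}(x(t))+(\beta_0-\beta_1)\ln2\le\ln\|x(0)\|_\infty+\tfrac12\ln\ln\kappa.$$

Hence $V_{\beta_1}$ has nonpositive right derivative whenever it exceeds this last level. It starts below that level, so it never exceeds it. Now apply (3). ∎

For $\Gamma=I/N$, stubbornness thus costs at most a factor $N^{\ln\kappa}$ beyond the linear bound $\sqrt N$. The next subsection shows that nearly all of this cost can occur.

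### B. Lower Bound for Directed Networks

We first construct an auxiliary system with matrix $-I+S$, where $S$ is skew-symmetric. The skew part conserves $\sum_i\ln x_i$, so lowering some opinions raises others. In each stage, a fraction of about $1/q$ of the remaining agents is lowered by a factor of about $e^q$ relative to the rest. This raises the rest by a factor of about $e$. There is room for about $q\ln N$ stages, which gives amplification of about $N^q$.

The difficulty is to make these transfers occur in order with a constant matrix. For this we add a few agents, called *gates*. Each gate is almost neutral, and hence almost without effect, until a prescribed time.

Fix an integer $q\ge25$, and set

$$p=q^2,\qquad s=10qe^q,\qquad \theta_m=e^{-m/q}\ \ (1\le m\le p),\qquad\theta_{p+1}=0.$$

For an integer $L\ge q$, define

$$n_L=L^{11},\qquad n_{j-1}=n_j+\lceil n_j/q\rceil,\qquad f_j=\frac{n_{j-1}-n_j}{n_j}\in\Big[\frac1q,\frac2q\Big].$$

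Take nested sets of agents $F_0\supset F_1\supset\dots\supset F_L$ with $|F_j|=n_j$, and put $G_j=F_{j-1}\setminus F_j$. Add one gate $(j,m)$ for each $1\le j\le L$ and $1\le m\le p+1$. The total number of agents is $n=n_0+L(p+1)$.

Let $K$ be the matrix with rows indexed by $F_0$ and with columns

$$c_{jm}=\frac{s}{\sqrt{n_j}}\Big(\frac{\mathbf 1_{G_j}}{f_j}-\theta_m\mathbf 1_{F_j}\Big).$$

With the gates listed last, the auxiliary system is

$$\dot x=\operatorname{diag}(x)^2(-I+S)x,\qquad S=\begin{bmatrix}0&-K\\K^\top&0\end{bmatrix}. \tag{6}$$

For $m\le p$, gate $(j,m)$ lowers $G_j$ and raises $F_j$ until the ratio of their opinions is about $\theta_m$. The last gate lowers $G_j$ a little further, which switches off the first $p$ gates permanently.

**Lemma 3.** *For every $L\ge q$, we have $\|S\|\le40q^{5/2}e^q$.*

*Proof.* Write $K=K_1-K_2$ according to the two terms in $c_{jm}$. The sets $G_j$ are disjoint, so $\|K_1\|^2\le s^2q(p+1)\le2s^2q^3$.

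The inner product of columns $(j,m)$ and $(k,m')$ of $K_2$ lies between $0$ and $s^2(1+1/q)^{-|j-k|/2}$. Each $j$ contributes $p$ nonzero columns. Bounding the row sums of $K_2^\top K_2$ gives

$$\|K_2\|^2\le s^2p\sum_{i\in\mathbb Z}(1+1/q)^{-|i|/2}=s^2pq\big(1+\sqrt{1+1/q}\big)^2\le5s^2q^3.$$

Thus $\|S\|=\|K\|\le4sq^{3/2}$. ∎

**Lemma 4.** *For fixed $q\ge25$ and all sufficiently large $L$, system (6) has a positive solution and a time $t_*$ such that*

$$\|x(t_*)\|_\infty\ge n_0^{-1/2}(n_0/n_L)^{q-8}\,\|x(0)\|_\infty.$$

*Proof.* Throughout, constants in $O(\cdot)$ depend only on $q$, and $L$ is large in terms of $q$.

*1) Reduction.* We seek a solution in which agents in $F_L$ have opinion $\xi$, agents in $G_j$ have opinion $r_j\xi$, and gate $(j,m)$ has opinion $\sqrt{n_j}\,y_{jm}\xi$. Define

$$Y_j=\sum_my_{jm},\qquad P_j=s\sum_m\theta_my_{jm},\qquad\bar r_j=\frac1{n_j}\Big(n_L+\sum_{k>j}|G_k|r_k\Big).$$

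Write $P=\sum_kP_k$, $P_{<j}=\sum_{k<j}P_k$, and $P_{\ge j}=P-P_{<j}$. In the time variable $d\tau=\xi^2dt$, system (6) becomes $\xi'=(P-1)\xi$ together with

$$r_j'=r_j^2\Big(P_{<j}-r_j-\frac s{f_j}Y_j\Big)+(1-P)r_j, \tag{7}$$

$$y_{jm}'=n_jy_{jm}^2\big(s(r_j-\theta_m\bar r_j)-y_{jm}\big)+(1-P)y_{jm}. \tag{8}$$

Set

$$h=q^{-3},\qquad\ell=(p+1)h\le2/q,\qquad T_j=j\ell,\qquad\tau_{jm}=T_{j-1}+(m-1)h.$$

We call $[T_{j-1},T_j]$ *stage* $j$, and $[\tau_{jm},\tau_{jm}+h]$ its $m$th *step*. With $\eta=L^{-3}$, we shall solve (7) and (8) on $[0,T_L]$ subject to

$$r_j(T_{j-1})=1,\qquad y_{jm}(\tau_{jm})=\eta. \tag{9}$$

*2) A truncated problem.* Put $\delta=L^{-1/2}$ and

$$\hat r_j=\min\{(r_j)_+,1+\delta\},\qquad\hat y_{jm}=\min\{(y_{jm})_+,U_{jm}\},$$

where

$$U_{jm}=\begin{cases}\eta,&\tau<\tau_{jm},\\ \eta+s(\hat r_j-\theta_m)_+,&\tau\ge\tau_{jm}.\end{cases}$$

Replace all variables on the right sides of (7) and (8) by their hatted versions, including those inside $Y_j$, $P_j$ and $\bar r_j$. The resulting field is bounded, Lipschitz in the state, and piecewise constant in $\tau$.

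Integrating each equation from its own time in (9) defines a continuous map on the space of continuous paths. Its range is bounded and equi-Lipschitz. Schauder's theorem therefore gives a piecewise $C^1$ solution of the truncated problem satisfying (9). We work with this solution and show in parts 4) and 5) that the truncation never acts.

The derivative of each variable is bounded by a constant multiple of its modulus, so all variables are positive. Also,

$$\hat y_{jm}=O(1),\qquad P=O(L),\qquad r_j'=O(L).$$

Whenever $r_j=1$, its one-sided derivatives equal $-P_{\ge j}-sY_j/f_j<0$. Thus $r_j\ge1$ before $T_{j-1}$ and $r_j\le1$ afterwards. It follows that

$$1\le\bar r_j\le1+\delta\ \text{ on }[0,T_j],\qquad\bar r_k\ge n_j/n_k\ \text{ in stage }j>k. \tag{10}$$

For $\tau\ge T_{j-1}$, the function $\phi_j=-\ln r_j\ge0$ satisfies

$$\phi_j'=(1-r_j)P_{<j}+P_{\ge j}+\frac s{f_j}r_jY_j-(1-r_j^2)\ge P_{\ge j}+\frac s{f_j}r_jY_j-1. \tag{11}$$

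*3) Estimates for each stage.* We prove by induction on $j$ that

$$\phi_j\le\frac{m-1}q+O(L^{-2})\quad\text{on }[T_{j-1},\tau_{jm}],\quad1\le m\le p+1, \tag{12}$$

$$\phi_j(T_j)\ge q+\frac4q, \tag{13}$$

$$\int_{T_{j-1}}^{T_j}(P_j-1)\,d\tau\ge(q-8)f_j. \tag{14}$$

Assume that (13) and (14) hold for all earlier stages. Let $k<j$. Since $(q-8)f_i\ge\ln(n_{i-1}/n_i)$, inequality (11) gives, throughout stage $j$,

$$\phi_k\ge q+\frac4q+\ln\frac{n_k}{n_{j-1}}-\ell\ge q+\ln\frac{n_k}{n_j}.$$

By (10),

$$r_k\le e^{-q}\min\{1,\bar r_k\}\qquad\text{in stage }j>k. \tag{15}$$

Hence $U_{km}=\eta$ for $k<j$ and $m\le p$. Gates with $m=p+1$ do not contribute to $P$, and gates of later stages have $U=\eta$. Consequently,

$$P-P_j=O(L\eta)=O(L^{-2})\qquad\text{in stage }j. \tag{16}$$

The constant in (16) does not depend on $j$.

*Proof of (12).* Suppose that $T_{j-1}\le\tau<\tau_{jm}$ and $\phi_j\ge(m-1)/q$. Gates $(j,m')$ with $m'<m$ have $r_j\le\theta_{m'}$, and those with $m'\ge m$ have $\tau<\tau_{jm'}$. All of them therefore have $U_{jm'}=\eta$. By (11) and (16), $\phi_j'\le O(L^{-2})$ at such times. Since $\phi_j(T_{j-1})=0$, this proves (12).

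*Proof of (13).* Put $b_m=(m-1)/q$ for $m\le p$, and $b_{p+1}=q+5/q$. We claim that

$$\phi_j\ge(m-3)/q\quad\text{throughout step }m, \tag{17}$$

and that $\phi_j\ge b_m$ at some time in step $m$.

Inequality (17) holds for $m=1$. Since $\phi_j'\ge-1$ and $2h\le1/q$, the second assertion for step $m\le p$ implies (17) for step $m+1$. It remains to deduce the second assertion from (17).

Suppose that $\phi_j<b_m$ throughout step $m$. For $m\le p$, (10) gives

$$r_j-\theta_m\bar r_j\ge\theta_m(e^{1/q}-1-\delta)\ge e^{-q}/q.$$

For $m=p+1$, the same lower bound follows from $r_j\ge e^{-q-5/q}$. Thus $s(r_j-\theta_m\bar r_j)\ge10$. Since $\bar r_j\ge1$, we also have $U_{jm}\ge10$.

Whenever $\eta\le y_{jm}\le5$, equation (8) now gives

$$y_{jm}'\ge5n_j\eta^2-O(L)\ge L^5.$$

Therefore $\hat y_{jm}\ge5$ on the second half of the step. There we have $r_j\ge\frac45e^{-q}$ and $1/f_j\ge q/2$, so (11) yields $\phi_j'\ge20q^2-1$. Hence $\phi_j$ increases by more than $9/q$ on this half step. By (17), it ends above $(m+6)/q>b_m$, a contradiction.

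The claim follows. Its last case gives $\phi_j(T_j)\ge b_{p+1}-h$, which proves (13).

*Proof of (14).* In step $m\le p$, inequality (17) gives $r_j\le e^{3/q}\theta_{m'}$ for every $m'\le m$. The remaining gates of this stage have $\hat y_{jm'}\le\eta$. Thus $sr_jY_j\le e^{3/q}P_j+O(\eta)$, and by (11) and (16),

$$\phi_j'\le\big(1+e^{3/q}/f_j\big)P_j+O(L^{-2})$$

during the first $p$ steps. At their end, $\phi_j\ge q-2/q$ by (17). Since $f_j+e^{3/q}\le1+6/q$, integration gives

$$\int_{T_{j-1}}^{T_j}P_j\,d\tau\ge f_j\,\frac{q-3/q}{1+6/q}\ge(q-6)f_j.$$

The stage has length $\ell\le2f_j$. This proves (14) and completes the induction.

*4) The truncation of $r_j$ never acts.* Only times before $T_{j-1}$ need attention. At these times, all gates of stages $k\ge j$ have $\hat y\le\eta$. On any interval $[\tau_1,T_{j-1}]$ where $r_j\le1+\delta$, equation (7) therefore gives

$$\begin{aligned}r_j'&=r_j(P_{<j}-r_j-1)(r_j-1)-r_jP_{\ge j}-\frac s{f_j}r_j^2Y_j\\&\ge(P_{<j}-3)(r_j-1)-O(L^{-2}).\end{aligned}$$

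By (14), the integral of $P_{<j}-3$ over a complete stage $k<j$ is at least $(q-12)f_k\ge0$. Its integral over any subinterval of $[0,T_{j-1}]$ is thus at least $-6\ell$.

Gronwall's inequality, applied backwards from $r_j(T_{j-1})=1$, yields

$$r_j(\tau_1)-1\le e^{6\ell}\,T_L\cdot O(L^{-2})=O(L^{-1})<\delta.$$

By continuity, $r_j<1+\delta$ on all of $[0,T_{j-1}]$.

*5) The truncation of $y_{jm}$ never acts.* First let $\tau<\tau_{jm}$. By (12), and because $r_j\ge1$ before stage $j$,

$$r_j\ge e^{-(m-1)/q}\big(1-O(L^{-2})\big).$$

Together with (10), this gives $s(r_j-\theta_m\bar r_j)\ge10$. Whenever $y_{jm}\ge\eta$, we then have $y_{jm}'\ge9n_j\eta^2-O(L)>0$. In view of (9), this forces $y_{jm}\le\eta$ before $\tau_{jm}$.

Next let $\tau\ge\tau_{jm}$. We have

$$r_j-\theta_m\bar r_j\le(r_j-\theta_m)_+.$$

This is trivial for $m=p+1$. For $m\le p$, it follows from (10) during stage $j$ and from (15) afterwards. Whenever $y_{jm}\ge U_{jm}$, equation (8) therefore gives

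$$y_{jm}'\le-n_j\eta^3+O(1)\le-L^2+O(1).$$

On $[\tau_{jm},T_L]$, the function $U_{jm}$ has Lipschitz constant $O(L)$. Since $y_{jm}(\tau_{jm})\le U_{jm}(\tau_{jm})$, it follows that $y_{jm}\le U_{jm}$ throughout.

*6) Amplification.* We have obtained a positive solution of the original equations (7) and (8). Set

$$\xi(\tau)=\exp\int_0^\tau(P-1),\qquad t(\tau)=\int_0^\tau\xi^{-2}.$$

This gives a positive solution of (6) up to $t_*=t(T_L)$. Its initial value satisfies $\|x(0)\|_\infty\le\max\{1+\delta,\sqrt{n_0}\,\eta\}\le\sqrt{n_0}$. By (14),

$$\ln\xi(T_L)\ge(q-8)\sum_jf_j\ge(q-8)\ln(n_0/n_L).$$

The lemma follows. ∎

**Theorem 2.** *For every $\kappa\ge e^{40}$ there is $N_0(\kappa)$ with the following property. For each $N\ge N_0(\kappa)$, some $E\in\mathcal E(N,\kappa)$ with $\Sigma=I$ admits a positive solution of (1) satisfying*

$$\sup_{t\ge0}\|x(t)\|_\infty\ge N^{\ln\kappa-\frac52\ln\ln\kappa-15}\,\|x(0)\|_\infty.$$

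*Proof.* Take $q=\lfloor\ln\kappa-\frac52\ln\ln\kappa-5\rfloor$. Then $25\le q\le\ln\kappa$, and Lemma 3 gives

$$2+2\|S\|\le81q^{5/2}e^q\le81e^{-5}\kappa\le\kappa.$$

Given $N$, choose the largest $L$ for which the size $n$ of (6) satisfies $2n\le N$. Since $1/q\le f_j\le1/q+L^{-11}$, both $\ln n_0$ and $\ln n$ equal $L\ln(1+1/q)+O(\ln L)$. The same holds for $\ln N$, by maximality of $L$. The factor in Lemma 4 is therefore $N^{q-17/2-o(1)}$, which exceeds $2N^{q-9}$ for large $N$.

By Lemma 6 in the Appendix, $-I+S$ is the leading principal block of a matrix $E\in\mathcal E(N,\kappa)$ with $\Sigma=I$. Extending the solution of Lemma 4 by zeros gives a solution of (1). Replace these initial zeros by a sufficiently small positive number. By continuous dependence on $[0,t_*]$, the resulting positive solution has amplification at least $N^{q-9}$. Finally, $q-9\ge\ln\kappa-\frac52\ln\ln\kappa-15$. ∎

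**Corollary 1.** *For every $\kappa\ge e^{40}$, the lower and upper limits of $\ln\mathcal A(N,\kappa)/\ln N$ as $N\to\infty$ both lie in*

$$\Big[\ln\kappa-\tfrac52\ln\ln\kappa-15,\ \ \ln\kappa-\tfrac12\ln\ln\kappa+1\Big].$$

*In particular, there is no constant $c$ such that $\mathcal A(N,\kappa)\le c(N\kappa)^c$ for all $N$ and $\kappa$.*

*Proof.* Combine Theorem 1, part 2), with Theorem 2. For the last assertion, fix $\kappa$ so large that the left endpoint exceeds $c$, and let $N\to\infty$. ∎

After rescaling, the solution in Theorem 2 stays within the opinion cube. All agents start on the same side, within $N^{-\ln\kappa+O(\ln\ln\kappa)}$ of neutrality, and one of them reaches the extreme opinion $1$. By Lemma 1, they then return to a consensus inside their initial range.

### C. Undirected Networks

For an undirected network, Assumption 1 makes $E$ symmetric and negative semidefinite. No bound on the condition number is needed in this case.

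**Theorem 3.** *1) If $E=E^\top\preceq0$, then every solution of (1) satisfies*

$$\sum_{i:\,x_i(0)\ne0}\frac{x_i(t)}{x_i(0)}\le2N\qquad(t\ge0).$$

*In particular, $\mathcal A(E)\le2N$.*

*2) For $N\ge3$, the supremum of $\mathcal A(E)$ over undirected networks satisfying Assumptions 1 and 2 is at least $N-1$.*

*Proof.* 1) Restrict the system to its $k\le N$ nonzero coordinates, and let $Q\succeq0$ be the corresponding block of $-E$. Put $z_i=1/x_i$ and $X(t)=\int_0^tx$. Since $\dot z=Qx$, the sum in the statement is

$$R=x^\top z(0)=k-x^\top QX.$$

Its terms are positive. Hence $\frac d{dt}X^\top QX=2(k-R)\le2k$, and so $X^\top QX\le2kt$.

For $\Phi=x^\top Qx$, Cauchy–Schwarz gives

$$\dot\Phi=-2\sum_i\big(x_i(Qx)_i\big)^2\le-2\Phi^2/k.$$

Thus $\Phi(t)\le k/(2t)$ for $t>0$. Applying Cauchy–Schwarz to the form defined by $Q$, we obtain

$$R\le k+\sqrt{\Phi\cdot X^\top QX}\le2k.$$

This also gives boundedness and global existence.

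2) This is shown in Example 1. ∎

The growth in Theorem 2 therefore requires unequal influence in the two directions of an edge. Antagonism alone gives at most linear growth in $N$.

### D. Further Discussion

**Remark 1.** The other two scenarios in [5] behave differently. For stubborn extremists, the cube is invariant. For stubborn positives, Assumption 2 makes the function $\sum_i\gamma_i(-x_i-\ln(1-x_i))$ used in [5] nonincreasing. If $\|x(0)\|_\infty\le\frac12\sqrt{\gamma_{\min}}$, its initial value is at most $\gamma_{\min}/4$. Reaching $x_i=-1$ would require the larger value $\gamma_i(1-\ln2)$, and the value $x_i=1$ cannot be reached. Thus, on $\mathcal E(N,\kappa)$, only stubborn neutrals can require initial opinions of smaller order than $N^{-1/2}$.

**Remark 2.** The proof of Theorem 1 is pointwise in time. It also applies to piecewise continuous $E(t)$ with common $\Gamma$, $\Pi$ and $\kappa$. Allowing the network to vary in this way therefore raises the worst-case exponent by at most $O(\ln\ln\kappa)$.

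**Remark 3.** Theorem 2 is an asymptotic worst-case statement. Its constants are large and have not been optimized, and its initial opinions are chosen carefully. It makes no claim about typical networks or typical initial opinions.

## IV. Examples

Both examples can be solved by hand.

**Example 1.** Let $N\ge3$, $k=N-1$, $b>1$, and $a=(-1,b,\dots,b)^\top\in\mathbb R^k$. For $\varepsilon>0$, set

$$E=-\begin{bmatrix}I\\-\mathbf 1^\top\end{bmatrix}(aa^\top+\varepsilon I)\begin{bmatrix}I&-\mathbf 1\end{bmatrix}.$$

This matrix is symmetric and negative semidefinite, with kernel spanned by $\mathbf 1$. It satisfies Assumptions 1 and 2 by Lemma 5 in the Appendix.

Start from $(1,\dots,1,0)$. At $\varepsilon=0$, the first $k$ coordinates are $x_i=1/(1+a_i\omega)$, where

$$\dot\omega=-\frac1{1-\omega}+\frac{(k-1)b}{1+b\omega},\qquad\omega(0)=0.$$

The variable $\omega$ increases to $((k-1)b-1)/(kb)$, so $x_1\to kb/(b+1)$. Choose first $b$ large, then a large finite time, and then $\varepsilon$ small. This gives amplification arbitrarily close to $N-1$, or larger.

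**Example 2.** For $s>1$, consider the directed network

$$E=\begin{bmatrix}-1&s&1-s\\-s&-1&1+s\\1+s&1-s&-2\end{bmatrix}.$$

Its row sums vanish, and $-H(E)$ is the Laplacian of a path. Thus Lemma 5 applies.

Start from $(1,1,0)$, and put $z_i=1/x_i$ for $i=1,2$. Then

$$\dot z_1=\frac1{z_1}-\frac s{z_2},\qquad\dot z_2=\frac1{z_2}+\frac s{z_1},$$

and differentiation shows that $z_1^2-z_2^2+2sz_1z_2\equiv2s$. While $z_2<sz_1$, the variable $z_1$ decreases and $\dot z_2\ge s$. Hence $z_2=sz_1$ at some time, and at that time

$$x_1=\sqrt{\frac{1+s^2}{2s}}.$$

So even three agents admit unbounded amplification when $\kappa$ is unrestricted, in contrast with Theorem 3. Here $x_2$ is strictly decreasing, so the assertion in [5, Lemma 1] that all opinions have nonnegative derivatives does not hold. None of our proofs uses it.

## V. Conclusion

We have estimated how much of the opinion cube is safe in the stubborn neutrals model under eventual positivity and a diagonal Lyapunov inequality. On $\mathcal E(N,\kappa)$, for large fixed $\kappa$ and $N\to\infty$, the guaranteed radius is $N^{-\ln\kappa+\Theta(\ln\ln\kappa)}$. On undirected networks its worst-case order is $1/N$. The exact coefficient of $\ln\ln\kappa$, the exponent for moderate $\kappa$, and the best constant in the undirected bound remain to be determined.

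## Appendix: Embedding in Eventually Positive Networks

**Lemma 5.** *Suppose that $E\mathbf 1=0$ and $H(E)\preceq0$, with $\ker H(E)$ spanned by $\mathbf 1$. Then $E$ has negative diagonal entries and a strongly connected graph. It satisfies Assumption 1, and it satisfies Assumption 2 with $\Gamma=I/N$.*

*Proof.* The diagonal entries are negative because no coordinate vector lies in $\ker H(E)$. If $Ex=0$, then $x^\top H(E)x=0$, so the two kernels coincide. This gives Assumption 2.

Also $E^\top\mathbf 1=0$, so $\mathbf 1^\perp$ is invariant under $E$. For $x\perp\mathbf 1$, (2) gives

$$\|(E+dI)x\|^2\le(d^2-2d\mu+\|E\|^2)\|x\|^2.$$

For $d>\|E\|^2/(2\mu)$, it follows that $((E+dI)/d)^k\to\mathbf 1\mathbf 1^\top/N$. Thus $E+dI$ is eventually positive with spectral radius $d$. In particular, it is irreducible. ∎

**Lemma 6.** *Let $S$ be a skew-symmetric $n\times n$ matrix with $n\ge2$, and let $N\ge2n$. Then $-I+S$ is the leading principal block of some $E\in\mathcal E(N,2+2\|S\|)$ with $\Sigma=I$.*

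*Proof.* Put $n'=N-n$ and $c=(n'-n)/(n'(n'-1))$. With blocks of sizes $n$ and $n'$, define

$$W=\begin{bmatrix}0&\mathbf 1\mathbf 1^\top/n'\\\mathbf 1\mathbf 1^\top/n'&c(\mathbf 1\mathbf 1^\top-I)\end{bmatrix}.$$

This symmetric matrix has zero diagonal and satisfies $W\mathbf 1=\mathbf 1$. Its remaining eigenvalues are $-n/n'$, $0$ and $-c$, all of which lie in $[-1,0]$.

Let $Z=[\,I_n\ \ {-I_n}\ \ 0\,]^\top\in\mathbb R^{N\times n}$, and set

$$E=-I+W+ZSZ^\top.$$

The last term is skew-symmetric, annihilates $\mathbf 1$, and has norm at most $2\|S\|$. Hence $E\mathbf 1=0$ and $H(E)=W-I$, so Lemma 5 applies. Moreover, $\mu\ge1$ and $\|E\|\le2+2\|S\|$. The diagonal entries of $E$ equal $-1$, and its leading block is $-I+S$. ∎

## References

[1] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, pp. 118–121, 1974.

[2] N. E. Friedkin and E. C. Johnsen, "Social influence networks and opinion change," *Advances in Group Processes*, vol. 16, pp. 1–29, 1999.

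[3] V. Amelkin, F. Bullo, and A. K. Singh, "Polar opinion dynamics in social networks," *IEEE Trans. Autom. Control*, vol. 62, no. 11, pp. 5650–5665, 2017.

[4] C. Altafini and G. Lini, "Predictable dynamics of opinion forming for networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 60, no. 2, pp. 342–357, 2015.

[5] S. Zhai and W. X. Zheng, "Generalized dynamics in social networks with antagonistic interactions," arXiv:1801.08713, 2018.

[6] S. Zhai and W. X. Zheng, "Dynamic behavior for social networks with state-dependent susceptibility and antagonistic interactions," *Automatica*, vol. 129, art. 109652, 2021.

[7] F. Alvarez, J. Bolte, and O. Brahic, "Hessian Riemannian gradient flows in convex programming," *SIAM J. Control Optim.*, vol. 43, no. 2, pp. 477–501, 2004.

[8] A. De Marchi, Y. Malitsky, and A. B. Taylor, "Mirror descent algorithms with logarithmic barriers," arXiv:2608.22834, 2026.

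[9] P. Dietz and D. Sleator, "Two algorithms for maintaining order in a list," in *Proc. 19th ACM Symp. Theory of Computing*, 1987, pp. 365–372.

[10] R. Berthier and L. Pillaud-Vivien, "Incremental learning in mirror flows," arXiv:2606.23198, 2026.

[11] P. Li and S.-T. Yau, "On the parabolic kernel of the Schrödinger operator," *Acta Math.*, vol. 156, pp. 153–201, 1986.

[12] D. Noutsos, "On Perron–Frobenius property of matrices having some negative entries," *Linear Algebra Appl.*, vol. 412, pp. 132–153, 2006.
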